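# Compressive Sensing with Less Than One Bit per Matrix Entry: Optimal Data Movement and Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of sparse recovery with a dense measurement matrix is limited by the traffic between memory and processor. Quantizing the matrix reduces this traffic, at the price of an error floor. We determine how many bits are needed to recover an $s$-sparse signal with a given $M\times N$ restricted isometry matrix. Our first contribution is an algorithm that makes $O(Ns)$ one-bit probes of the matrix and loads only $O(s)$ of its columns, whatever the target accuracy and the dynamic range of the signal. It has the stability and robustness of full precision recovery. Since $M=\Omega(s\log(N/s))$, it reads $o(1)$ bits per entry and costs less than one matrix–vector product when $N/s$ is large. Our second contribution is a pair of tight lower bounds. Every robust algorithm must read $\Omega(Ns)$ entries, even at infinite precision. If the matrix is quantized before the observations are seen, an error floor $\varepsilon$ costs $\Theta(Ns\log(N/s)\log(1/\varepsilon))$ bits with the best possible encoding. As an application, the minimax rate of sparse regression is attained from an $O(1/\log(N/s))$ fraction of the design matrix.

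## I. Introduction

In applications such as radio interferometry, the measurement matrix is dense, is dictated by the instrument, and does not fit on the chip. The running time of a solver is then proportional to the number of bits it fetches. Gürel et al. [1] showed that normalized Iterative Hard Thresholding (IHT) [3] tolerates stochastic quantization of both the matrix and the observations, and obtained large speed-ups on CPUs and FPGAs. Their algorithm, QIHT, fetches every entry in every iteration, and its guarantee has an error floor set by the bit width.

This leaves open how far the traffic can be reduced, and whether accuracy must be given up in return. We answer both questions up to constant factors (Table I).

**Table I.** Data read to reach relative accuracy $\varepsilon$.

| Method | Assumption on $\Phi$ | Data read |
|---|---|---|
| Normalized IHT [3] | RIP | $MN$ words per iteration |
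| QIHT [1], for $\varepsilon$ above its floor | RIP before and after rounding | $2bMN$ bits per iteration |
| Stochastic IHT [11] | bounded i.i.d. rows | $\tilde O(Ns^2)$ words |
| **Best oblivious quantizer (Theorem 5)** | RIP | $\Theta(Ns\log\frac Ns\log\frac1\varepsilon)$ bits |
| **Our algorithm (Corollary 1)** | RIP, or weaker | $O(Ns+Ms\log\frac s\varepsilon)$ bits |
| **Every algorithm (Corollary 2)** | Gaussian | $\Omega(Ns)$ entries |

*Summary of technical contributions.* The main result is that $O(Ns)$ one-bit probes locate $O(s)$ columns that suffice for recovery. No bound on individual entries is assumed. More generally, $O(T)$ probes per column, $T\ge s$, add only $O(\sqrt{s/T})\|e\|$ to the full precision error, where $e$ is the noise. We prove that this trade-off is optimal. We also determine the cost of every scheme that, like QIHT, quantizes the matrix without looking at the observations. High precision must therefore be stored, but almost none of it has to be read.

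*Notation.* The columns of $\Phi$ are $\phi_j$, and $\|\cdot\|$ is the Euclidean norm. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The operator $H_s$ keeps the $s$ entries of largest magnitude. We write $x^s=H_s(x)$, $\|z\|_{(s)}=\|H_s(z)\|$, and
$$\operatorname{tail}_s(x)=\|x-x^s\|+\|x-x^s\|_1/\sqrt s .$$
Data are real, $N\ge2s$, and logarithms are natural unless marked.

### A. Background and Problem Definition

We observe $y=\Phi x+e$ with $\Phi\in\mathbb R^{M\times N}$. The non-symmetric Restricted Isometry Property (RIP) of order $2s$ states that $\alpha_{2s}\|z\|\le\|\Phi z\|\le\beta_{2s}\|z\|$ for all $2s$-sparse $z$. Let $\mathcal R$ be the class of matrices for which it holds with $\alpha_{2s}=0.98$ and $\beta_{2s}=1.02$.

A randomized procedure is *$(C,\varepsilon)$-accurate* on $\Phi$ if, for each $s$-sparse $x$ and each $e$,
$$\|\hat x-x\|\le C\|e\|+\varepsilon\|x\|\quad\text{with probability at least }9/10 .$$

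*Our setting.* We compare two ways of accessing $\Phi$.

- An *oblivious scheme* encodes $\Phi$ into $L$ bits, and a decoder receives these bits and $y$. Both maps are arbitrary and may share randomness. This covers scalar and vector quantization, sketching, and any number of independently rounded copies.
- An *adaptive algorithm* chooses what to read as it runs. A *probe* compares one entry with a chosen threshold and returns one bit. To *load* a column is to read it in full.

### B. Related Work

Most work on quantized compressive sensing quantizes $y$ alone [4] or designs a binary matrix [5]. A given matrix is quantized in [1], [6], [7], in each case independently of $y$.

Entry sampling gives an $\varepsilon$-minimizer of the normalized Lasso objective from $\tilde O(N/\varepsilon^2)$ entries [9], which is optimal up to logarithms [10]. Stochastic solvers with linear convergence read $\tilde O(Ns^2)$ entries [11], or of order $s\log N$ whole rows for each halving of the error [12]. The closest algorithms are those of Rakotomamonjy et al. [13] and Saad et al. [14], who select atoms for greedy pursuit by best-arm identification. Their costs depend on gaps in the gradient or on the sizes of the coefficients, and contain factors of $\log N$. To our knowledge, no earlier guarantee reads $o(MN)$ entries at the optimal size $M\asymp s\log(N/s)$.

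We borrow several tools:

- inner product estimation by $\ell_2$-sampling [8], and variable-length stochastic rounding [19];
- noisy tournaments and median elimination [15], [16], which save a logarithm as in distilled sensing [17];
- Lasso homotopy [20] and working sets [21];
- charging work to newly found support elements, as in Zhang's analysis of orthogonal matching pursuit [22].

Our lower bounds adapt the change of measure used for adaptive sensing [18] and the superposition argument of Do Ba et al. [23]. In adaptive sensing one chooses new measurements, whereas here $\Phi$ and $y$ are fixed.

## II. Background: Recovery with a Given Matrix

### A. Quantized IHT

QIHT runs normalized IHT with two fresh stochastic roundings of $\Phi$ per iteration. With $n^*$ iterations and $b_\Phi$ bits per entry, it is an oblivious scheme with $L=2n^*b_\Phi MN$. We recall its guarantee for comparison only.

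**Theorem 1** ([1]). *Suppose that $\beta_{2s}/\alpha_{2s}-1\le1/24$ for $\Phi$ and for its roundings, whose upper constant is $\hat\beta_{2s}$. With the normalized step size and $b_y$ bits per observation,*
$$\mathbb E\|x^{[n]}-x^s\|\le2^{-n}\|x^s\|+9\epsilon_s+4.5\epsilon_q,$$
*where*
$$\epsilon_s=\operatorname{tail}_s(x)+\frac{\|e\|}{\min(\beta_{2s},\hat\beta_{2s})},\qquad \epsilon_q=\frac{\sqrt M}{\hat\beta_{2s}}\Big(\frac{\|x^s\|}{2^{b_\Phi-1}}+\frac1{2^{b_y-1}}\Big).$$

### B. Recovery Conditions

We assume only an upper isometry bound and the robust null space property. For known $0<\rho<1$ and $\tau\ge1$, all $z$, and all $|S|\le s$,
$$\|\Phi z_S\|\le\|z_S\|,\qquad \|z_S\|\le\frac{\rho}{\sqrt s}\|z_{S^c}\|_1+\tau\|\Phi z\|. \tag{H}$$

**Theorem 2** ([2, Thm. 6.13], rescaled). *If the RIP holds with $\beta_{2s}=1$ and $\alpha_{2s}=1/2$, then (H) holds with absolute constants $\rho,\tau$.*

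After scaling, (H) thus covers $\beta_{2s}/\alpha_{2s}-1\le1$. It forces $M=\Omega(s\log(eN/s))$ [2, Chs. 10–11]. Conversely, for an absolute constant $C_0$ and $M\ge C_0s\log(N/s)$, a matrix with i.i.d. $\mathcal N(0,1/M)$ entries lies in $\mathcal R$ with probability at least $0.99$ [2, Ch. 9]. In results that assume (H), constants depend only on $\rho$ and $\tau$.

## III. KIT: Knockout Iterative Thresholding

### A. The Algorithm

KIT keeps a set $W$ of loaded columns and solves a Lasso problem on them, with a penalty that halves from one phase to the next. It finds further columns by tournaments played with one-bit probes.

Two facts make this cheap. A tournament finds $k$ useful columns with $O(Nk)$ probes, without a factor $\log N$. Moreover, the values of $k$ needed in all phases together sum to $O(s)$, however many phases there are.

**Sample$(v,j)$.** Draw a row $i$ with probability $p_i=v_i^2/\|v\|^2$, and draw $\omega$ uniformly from $[0,1)$. Find the integer
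$$Q=\lfloor\Phi_{ij}/\sqrt{p_i}+\omega\rfloor$$
by probing successive thresholds outward from zero. Return $\|v\|\operatorname{sgn}(v_i)\,Q$.

**Select$(v,k,\xi)$.** If $v=0$, return $\emptyset$. Otherwise assign the $N$ columns independently and uniformly to $k$ groups, and return the winners of a knockout tournament in each group. In stage $t=1,2,\dots$ the survivors of a group are paired, with at most one bye. Put $\xi_t=(\xi/8)(4/5)^t$. Each paired column $j$ is scored by the median of $6(t+3)$ averages, each over $\lceil5\|v\|^2/\xi_t^2\rceil$ fresh calls of Sample$(v,j)$. The larger absolute score wins.

**Solve$(W,r,z_0)$.** Put $q=1+\lfloor|W|/s\rfloor$. Starting at $z_0$, run $C_1q$ steps of iterative soft thresholding with step $1/q$, over vectors supported on $W$, on the objective
$$F_r(z)=\tfrac12\|y-\Phi z\|^2+\frac r{\sqrt s}\|z\|_1 .$$

The constants are
$$\kappa=\frac4{1-\rho},\qquad\theta=\frac1{4\kappa},\qquad A=21\kappa\tau^2,\qquad B=3\kappa\tau A,\qquad\zeta=\frac1{40B},$$
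together with large integers $K,C_1,C_2$ fixed in Appendix C.

> **Algorithm 1: KIT**
>
> **Input:** $y$, sparsity $s$, budget $T\ge s$, number of phases $n^*$.
>
> Set $W=\emptyset$ and $x^{[0]}=0$. For $n=1,\dots,n^*$:
>
> 1. Set $r=r_n=2^{-n}\|y\|$ and $z=\text{Solve}(W,r,x^{[n-1]})$.
> 2. For each level $\ell=0,\dots,\lceil\log_2s\rceil$, set $k=\min(2^\ell,s)$ and repeat $K$ times:
>    - If $\|y-\Phi H_s(z)\|\le Ar$, go to step 3.
>    - Otherwise play a *round*: load the columns $\text{Select}(y-\Phi z,\,k,\,\zeta r/\sqrt k)$, add them to $W$, and set $z=\text{Solve}(W,r,x^{[n-1]})$.
> 3. If $\|H_s(z)-x^{[n-1]}\|>3Br$, stop. Otherwise accept $x^{[n]}=H_s(z)$.
>
> Also stop before exceeding $C_2NT$ probes or $C_2s\log(2T/s)$ loaded columns.
>
> **Output:** the last accepted iterate $\hat x$, or $0$ if there is none.

The algorithm does not need to know the noise level.

### B. Main Results

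*Performance guarantees.*

**Theorem 3.** *Let $\Phi$ satisfy (H), let $T\ge s$ and $0<\varepsilon\le1/2$, and set $n^*=\lceil\log_2(1/\varepsilon)\rceil$. KIT makes $O(NT)$ probes, loads $O(s\log(2T/s))$ columns, and uses*
$$O\big(NT+Ms\log(2s)\log(1/\varepsilon)\log^2(2T/s)\big)$$
*arithmetic operations. For every $x\in\mathbb R^N$ and $e\in\mathbb R^M$, with probability at least $9/10$,*
$$\|\hat x-x\|\le C\Big(\operatorname{tail}_s(x)+\|\Phi^Te\|_{(s)}+\sqrt{s/T}\,\|e\|+\varepsilon\|y\|\Big). \tag{1}$$

*Proof.* See Appendix C. ∎

Since $\|\Phi^Te\|_{(s)}\le\|e\|$, the choice $T=s$ gives the usual full precision guarantee. The next statement also counts the bits of $y$ and of the loaded columns.

**Corollary 1.** *Let $\Phi$ satisfy (H), and let $\|y\|$ be known within a factor of two. A total of*
$$O\big(Ns+Ms\log(s/\varepsilon)\big)$$
*one-bit probes of $\Phi$ and $y$ suffices to obtain $\|\hat x-x\|\le C(\operatorname{tail}_s(x)+\|e\|)+\varepsilon\|y\|$ with probability at least $9/10$.*

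*Proof.* See Appendix D. ∎

The number of bits per matrix entry is therefore
$$O\Big(\frac1{\log(eN/s)}+\frac sN\log\frac s\varepsilon\Big).$$

*Optimality.* The following bound holds for every number of rows and allows entries to be read exactly.

**Theorem 4.** *Let $N\ge20s$ and $T,\sigma>0$. Let $\Phi$ have i.i.d. entries, either $\mathcal N(0,1/M)$ or uniform on $\{\pm1/\sqrt M\}$. Let $e$ be independent of $\Phi$, with i.i.d. entries of density $(2\sigma)^{-1}\exp(-|t|/\sigma)$. There is a random $s$-sparse $x$, independent of $(\Phi,e)$, with the following property. Every algorithm that is given $y$ and adaptively reads at most $NT$ entries of $\Phi$ satisfies*
$$\|\hat x-x\|\ \ge\ \tfrac12\|x\|\ \ge\ \tfrac1{450}\sqrt{s/T}\,\|e\|$$
*with probability at least $2/3$.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *Let $N\ge20s$ and $M\ge C_0s\log(N/s)$. An algorithm that is $(C,1/4)$-accurate on $\mathcal R$ reads at least $Ns/(900C)^2$ entries in the worst case.*

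*Proof.* Suppose it reads at most $NT$ entries. On the Gaussian instance of Theorem 4, its guarantee holds with probability at least $0.89$. This event meets the event of that theorem, and on the intersection $\sqrt{s/T}\|e\|/900\le\|x\|/4\le C\|e\|$. ∎

Hence robust compressive sensing needs $\Theta(Ns)$ probes whenever $M\log(s/\varepsilon)=O(N)$.

*Determining the stored precision.*

**Theorem 5.** *For a sufficiently large absolute constant $C_0$, let $s\ge2$, $N\ge C_0s$, $M\ge C_0s\log(N/s)$, $C\ge5$ and $\varepsilon\le\varepsilon_0(C)$. The least number of bits of an oblivious scheme that is $(C,\varepsilon)$-accurate on $\mathcal R$ is*
$$\Theta\big(Ns\log(N/s)\log(1/\varepsilon)\big),$$
*with constants depending only on $C$.*

*Proof.* See Appendix F. ∎

### C. Comparison of KIT and QIHT: Discussion and Limitations

*On the error floor.* For $M\asymp s\log(N/s)$, Theorem 5 shows that $b$ stored bits per entry leave a floor of at least $2^{-O(b)}$, whatever the quantizer and decoder. The exponential form of $\epsilon_q$ is thus unavoidable for a stored copy of the matrix. Adaptive reading improves on every oblivious scheme by a factor of order $\log(N/s)\log(1/\varepsilon)$ when $M\log(s/\varepsilon)=O(N)$.

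*On the running time.* With $T=s$, KIT uses $o(MN)$ operations as soon as $s\log(2s)\log(1/\varepsilon)=o(N)$. This is less than one dense iteration of IHT.

*Limitations.* The constants are large and have not been optimized, and we report no experiments. KIT needs random access to the matrix, and its success probability is for each fixed input. Theorem 4 concerns access to individual entries, so it does not cover data structures that store functions of many entries and are read adaptively. It also uses noise. We do not determine the number of entries needed for exactly sparse, noiseless Gaussian instances.

## IV. Applications

*Sparse regression.* Theorem 3 gives the statistically optimal error without reading the whole design.

**Corollary 3.** *Let $\Phi$ satisfy (H) with $M\le N$, let $x$ be $s$-sparse, and let $e\sim\mathcal N(0,\sigma^2I)$. KIT reads $O(MN/\log(eN/s))$ entries and, with probability at least $0.8$,*
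$$\|\hat x-x\|\le C\sigma\sqrt{s\log(eN/s)}+C\varepsilon\|y\| .$$

*Proof.* The entries $g_j$ of $\Phi^Te$ are centered Gaussians of variance at most $\sigma^2$. Jensen's inequality gives
$$\exp\Big(\frac{\mathbb E\|g\|_{(s)}^2}{4\sigma^2s}\Big)\le\frac1s\sum_j\mathbb E\exp\Big(\frac{g_j^2}{4\sigma^2}\Big)\le\frac{\sqrt2N}s .$$
Also $\mathbb E\|e\|^2=\sigma^2M$. Apply Markov's inequality and (1) with $T=\max(s,M/\log(eN/s))=O(M/\log(eN/s))$. The loaded columns contain $O(Ms\log(2T/s))=O(NT)$ entries. ∎

This is the minimax rate under unrestricted access [25]. The same calculation applies to a Gaussian design and any noise independent of it, with $\sigma=\|e\|/\sqrt M$. For that class, Theorem 4 shows that the fraction $1/\log(eN/s)$ is optimal.

*Bounded matrices in ordinary memory.* Interferometric matrices satisfy $|\Phi_{ij}|\le\mu/\sqrt M$ with $\mu=O(1)$, after real and imaginary parts are separated. On the $2^b$-level grid of [1], such an entry equals
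$$\frac\mu{\sqrt M}\sum_{l=1}^bw_ld_l,\qquad w_l=\frac{2^{-l}}{1-2^{-b}},$$
where $d_l=\pm1$ are its stored digits. Draw $i$ with probability $|v_i|/\|v\|_1$ and $l$ with probability $w_l$. Then $\mu\|v\|_1\operatorname{sgn}(v_i)d_l/\sqrt M$ has mean $\langle\phi_j,v\rangle$ and magnitude at most $\mu\|v\|$. It can replace Sample if the sample sizes are multiplied by $\lceil\mu^2\rceil$. A probe is then the read of one stored bit, and only one copy of $\Phi$ is kept.

## V. Conclusion

For a given restricted isometry matrix, robust sparse recovery requires reading $\Theta(Ns)$ bits, apart from $O(s)$ columns read at the target precision. Storing the matrix for accuracy $\varepsilon$ requires $\Theta(Ns\log(N/s)\log(1/\varepsilon))$ bits. The gap comes from letting the residual decide which bits to fetch. Natural next steps are practical constants and versions suited to block memory access.

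## Appendix

### A. Preliminaries

Assume (H), and put $\|h\|_*=\|h\|_{(s)}+\|h\|_1/\sqrt s$. Split $h$ into blocks of $s$ entries in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|h\|_*$, so
$$\|h\|\le\|h\|_*,\qquad\|\Phi h\|\le\|h\|_*,\qquad|\langle g,h\rangle|\le\|g\|_{(s)}\|h\|_* . \tag{2}$$
The first part of (H) also gives $\|\Phi^Tv\|_{(s)}\le\|v\|$, and $\|\Phi h\|^2\le q\|h\|^2$ for integer $q$ and $qs$-sparse $h$.

**Lemma 1.** *Let $u$ be $s$-sparse, let $z$ be arbitrary, and put $h=z-u$ and $\Delta=(\|z\|_1-\|u\|_1)/\sqrt s$.*

1. *We have $\|h\|_*\le\kappa(\Delta+2\tau\|\Phi h\|)$. If $z$ is also $s$-sparse, then $\|h\|_*\le2\kappa\tau\|\Phi h\|$.*
2. *If $\|\Phi^T(y-\Phi u)\|_{(s)}\le r/(2\kappa)$, then*
$$F_r(z)-F_r(u)\ge\frac r{2\kappa}\|h\|_*-2\tau^2r^2 .$$

*Proof.* Let $S=\operatorname{supp}u$, $a=\|h_S\|_1/\sqrt s$, $b=\|h_{S^c}\|_1/\sqrt s$ and $t=\tau\|\Phi h\|$. The triangle inequality gives $b-a\le\Delta$, and (H) gives $a\le\rho b+t$. Hence $(1-\rho)b\le\Delta+t$. Applying (H) to the $s$ largest entries of $h$ gives $\|h\|_{(s)}\le a+b+t$. Therefore
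$$\|h\|_*\le2(a+b)+t\le4b+3t\le\kappa(\Delta+2t).$$
If $z$ is $s$-sparse, exchange $z$ and $u$ and average the two bounds.

For part 2, use (2) and part 1:
$$F_r(z)-F_r(u)=\tfrac12\|\Phi h\|^2-\langle\Phi^T(y-\Phi u),h\rangle+r\Delta\ \ge\ \tfrac12\|\Phi h\|^2-2\tau r\|\Phi h\|+\frac r{2\kappa}\|h\|_* .$$
The first two terms on the right sum to at least $-2\tau^2r^2$. ∎

**Lemma 2.** *Let $x$ and $z$ be $s$-sparse. If $\|\Phi^Te\|_{(s)}\le\theta r$ and $\|y-\Phi z\|\le Ar$, then $\|x-z\|\le Br$.*

*Proof.* With $h=x-z$ we have $\Phi h=(y-\Phi z)-e$. By (2) and Lemma 1,
$$\|\Phi h\|^2\le Ar\|\Phi h\|+\theta r\|h\|_*\le(A+\tau/2)\,r\|\Phi h\| .$$
Thus $\|h\|\le2\kappa\tau(A+\tau/2)r\le Br$. ∎

### B. The Selection Step

**Lemma 3.** *Let $g=\Phi^Tv$. Select$(v,k,\xi)$ returns a set $J$ with $|J|\le k$, using $O(N(1+\|v\|^2/\xi^2))$ probes in expectation. For every $\lambda\ge0$ and every fixed $U$ with $|U|\le k$,*
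$$\mathbb E\sum_{j\in J}(|g_j|-\lambda)_+^2\ \ge\ \frac14\sum_{j\in U}(|g_j|-\lambda-\xi)_+^2 .$$

*Proof.* Assume $v\neq0$. Given $i$, the integer $Q$ has mean $\Phi_{ij}/\sqrt{p_i}$ and variance at most $1/4$. So Sample$(v,j)$ has mean $g_j$, and $\mathbb EQ^2\le\|\phi_j\|^2+1/4\le5/4$. Finding $Q$ takes at most $|Q|+2$ probes, hence fewer than four in expectation.

By Chebyshev's inequality, each average in stage $t$ is within $\xi_t$ of $g_j$ with probability at least $3/4$. By Hoeffding's inequality, the median misses this accuracy with probability at most $2^{-t-3}$. At most $4N2^{-t}$ columns play in stage $t$. The number of samples is therefore
$$O\Big(N\sum_{t\ge1}t\,2^{-t}\big(1+(25/16)^t\|v\|^2/\xi^2\big)\Big)=O\big(N(1+\|v\|^2/\xi^2)\big).$$

Condition on the partition and fix a group. Suppose that in stage $t$ the scores of its best survivor and of that survivor's opponent are accurate. Then the largest surviving $|g_j|$ drops by at most $2\xi_t$. We have $\sum_t2\xi_t=\xi$ and $\sum_t2\cdot2^{-t-3}=1/4$. So with probability at least $3/4$, the winner's value $|g_j|$ is within $\xi$ of the group's maximum.

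Each $j\in U$ is the only member of $U$ in its group with probability at least $(1-1/k)^{k-1}>1/3$. Distinct such indices have distinct winners. Summing over $j\in U$ proves the claim. ∎

### C. Proof of Theorem 3

Replace $x$ by $x^s$ and $e$ by $e+\Phi(x-x^s)$. By (2), the added noise has norm at most $\operatorname{tail}_s(x)$. It therefore suffices to treat $s$-sparse $x$. Put
$$\nu=\max\big\{\|\Phi^Te\|_{(s)}/\theta,\ \sqrt{s/T}\|e\|,\ 2^{-n^*}\|y\|\big\},$$
and define $r_n=2^{-n}\|y\|$ for all integers $n$. We show that $\|\hat x-x\|\le8B\nu$ with probability at least $9/10$.

If $r_0\le\nu$, Lemma 2 with $z=0$ and $r=\nu$ gives $\|x\|\le B\nu$. Step 3 of the algorithm ensures $\|\hat x\|\le3Br_0$, and we are done.

Otherwise let $n_0\le n^*$ be the last index with $r_{n_0}\ge\nu$. For $n\le n_0$ we aim at the invariant
$$\|x-x^{[n]}\|\le Br_n . \tag{3}$$
It holds for $n=0$ by Lemma 2. Ignore the two budget limits until Step 5. Fix a phase $1\le n\le n_0$ and condition on a history in which (3) holds up to $n-1$. Write $r=r_n$, $F=F_r$ and $\lambda=r/\sqrt s$. Since $x^{[n-1]}$ is supported on $W$, we have $\|x_{W^c}\|\le2Br$ throughout the phase.

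**Step 1: few columns are missing.** Order the nonzero entries of $x$ by increasing magnitude. Let $d(t)\le s$ be the length of the longest initial segment of norm at most $t$. Any subset of $\operatorname{supp}x$ on which $x$ has norm at most $t$ has at most $d(t)$ elements.

Let $D$ be the initial segment of length $d(\theta r)$. Put
$$u=x-x_D,\qquad U=\operatorname{supp}u\setminus W,\qquad m_0=\lceil\log_2(3B/\theta)\rceil .$$
The sets $U$ and $D$ are disjoint, and $\|x_{U\cup D}\|\le3Br\le\theta r_{n-m_0}$. Hence
$$|U|\le k_n:=d(\theta r_{n-m_0})-d(\theta r_n).$$
The numbers $k_n\le s$ do not depend on the random choices of the algorithm, and they telescope:
$$\sum_{n\ge1}k_n\le m_0s . \tag{4}$$

**Step 2: the restricted problem.** We have $\|\Phi^T(y-\Phi u)\|_{(s)}\le2\theta r=r/(2\kappa)$, so part 2 of Lemma 1 applies to $u$. Let $z^\star$ minimize $F$ over vectors supported on $W$, and put $G(W)=F(z^\star)-F(u)$. This quantity does not increase as $W$ grows. Since $\|u_U\|\le2Br$,
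$$F(u_W)-F(u)\le\tfrac12\|u_U\|^2+\frac r{2\kappa}\|u_U\|\le3B^2r^2 .$$
With Lemma 1, this gives
$$-2\tau^2r^2\le G(W)\le3B^2r^2,\qquad\|z^\star-u\|_*\le8\kappa B^2r . \tag{5}$$
In particular $\|z^\star-x^{[n-1]}\|\le9\kappa B^2r$.

The gradient of the quadratic term is $q$-Lipschitz on $W$. After $I$ steps from $z_0$, iterative soft thresholding therefore has objective error at most $q\|z_0-z^\star\|^2/(2I)$ [24, Thm. 3.1]. Take $C_1\ge(9\kappa B^2/\zeta)^2$. The output $z$ of Solve then satisfies
$$\tfrac12\|\Phi(z-z^\star)\|^2\le F(z)-F(z^\star)\le\tfrac12\zeta^2r^2, \tag{6}$$
where the first inequality follows from the optimality of $z^\star$. By (2), (5) and (6), $\|y-\Phi z\|\le\|e\|+O(r)$. By Lemma 3, a round with parameter $k$ uses an expected number of probes of
$$O\big(Nk(1+\|e\|^2/r^2)\big). \tag{7}$$

Call $W$ *good* if $G(W)\le r^2/2$, and *bad* otherwise. If $k_n=0$, then $u$ is supported on $W$, so $W$ is good from the start. For good $W$ we have $F(z)\le F(u)+r^2$, and Lemma 1 gives $\|z-u\|\le6\kappa\tau^2r$. Hence
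$$\|H_s(z)-x\|\le2\|z-x\|\le14\kappa\tau^2r\le Br,\qquad\|y-\Phi H_s(z)\|\le20\kappa\tau^2r+\|e\| . \tag{8}$$

Suppose that the phase ends with $W$ good, or ends through the residual test. By (8) or Lemma 2, $\|H_s(z)-x\|\le Br$. Step 3 of the algorithm then accepts, and (3) holds for $n$. In the remaining case, every round has been played and $W$ is still bad. We then say that the phase *fails*.

**Step 3: progress in one round.** Suppose that a round is played with $W$ bad and $k\ge k_n$. Put $g=\Phi^T(y-\Phi z^\star)$ and $a_j=(|g_j|-\lambda)_+$. The optimality conditions give $a_W=0$ and $\langle g,z^\star\rangle=\lambda\|z^\star\|_1$. By convexity of the quadratic term,
$$\tfrac12r^2<G(W)\le\langle g,u\rangle-\lambda\|u\|_1\le\sum_{j\in U}a_j|u_j|\le2Br\|a_U\| .$$
So $\|a_U\|\ge10\zeta r$.

Define $\tilde a$ in the same way from $z$ in place of $z^\star$. By (6), $\|\tilde a-a\|_{(s)}\le\zeta r$. With $\xi=\zeta r/\sqrt k$, the vector $((\tilde a_j-\xi)_+)_{j\in U}$ therefore has norm at least $8\zeta r$. Lemma 3 gives $\mathbb E\|\tilde a_J\|^2\ge16\zeta^2r^2$. Since $|J|\le s$, we have $\|\tilde a_J\|^2\le2\|a_J\|^2+2\zeta^2r^2$. Thus $\mathbb E\|a_J\|^2\ge7\zeta^2r^2$.

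Let $h_j=\operatorname{sgn}(g_j)a_j$ for $j\in J$, and $h_j=0$ otherwise. By (H),
$$F(z^\star+h)\le F(z^\star)-\langle g,h\rangle+\tfrac12\|h\|^2+\lambda\|h\|_1=F(z^\star)-\tfrac12\|a_J\|^2 .$$
The round therefore lowers $G$ by at least $3\zeta^2r^2$ in conditional expectation.

**Step 4: probability of failure.** Say that a level fails if all its $K$ rounds are played and $W$ is bad afterwards. In that case $W$ was bad before each of these rounds. By (5), $G$ drops by at most $4B^2r^2$ in the whole phase. Summing the bound of Step 3 over the rounds, a level with $k\ge k_n$ fails with conditional probability at most
$$p=\frac{4B^2}{3\zeta^2K}.$$
Choose $K$ so that $p\le1/(40m_0)$.

For $k_n\ge1$ put $\ell_n=\lceil\log_2k_n\rceil$ and $\ell^*=\lceil\log_2s\rceil$. The phase fails only if all levels $\ell_n,\dots,\ell^*$ fail, which has probability at most
$$p^{\ell^*-\ell_n+1}\le p\,2^{\ell_n-\ell^*}\le2pk_n/s .$$
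By (4), the probability of a failure in phases $1,\dots,n_0$ is at most $2pm_0\le1/20$.

**Step 5: cost.** We count up to the end of phase $n_0$ or of the first failed phase, whichever comes first.

First let $r_n\ge\|e\|$. By (8), a good $W$ passes the residual test, so rounds are played only while $W$ is bad. There are none if $k_n=0$. Otherwise a round at level $\ell_n+i$ is played with probability at most $p^i$. The expected sum of $k$ over the rounds of the phase is at most
$$K\Big(2^{\ell_n+1}+\sum_{i\ge1}p^i2^{\ell_n+i}\Big)\le6Kk_n .$$
By (4) and (7), all such phases together use $O(Ns)$ probes and $O(s)$ columns in expectation.

Now let $\nu\le r_n<\|e\|$. The sum of $k$ over the rounds of a phase is at most $4Ks$. There are $O(\log(2T/s))$ such phases, because $\nu\ge\sqrt{s/T}\|e\|$. By (7), their expected number of probes is
$$O\Big(Ns\sum_{n\le n_0}\frac{\|e\|^2}{r_n^2}\Big)=O\Big(\frac{Ns\|e\|^2}{\nu^2}\Big)=O(NT).$$

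For large $C_2$, Markov's inequality shows that a budget limit interferes with this part of the run with probability at most $1/20$.

**Step 6: conclusion.** With probability at least $9/10$, the iterate $x^{[n_0]}$ is accepted and satisfies (3). Whatever happens later, the accepted iterates move by at most $\sum_{n>n_0}3Br_n=3Br_{n_0}$ in total. Thus $\|\hat x-x\|\le4Br_{n_0}\le8B\nu$, which proves (1).

The bounds on probes and columns are enforced by the budgets. After an $O(M)$ alias table is built, each call of Select takes $O(1)$ operations per probe. There are $O(n^*\log(2s))$ calls of Solve, each costing $O(Ms\log^2(2T/s))$ operations. This gives the running time. ∎

### D. Proof of Corollary 1

Scale so that $1/2\le\|y\|\le1$. Let $\tilde\Phi$ and $\tilde y$ be the data rounded down to multiples of $\delta=c\varepsilon/\sqrt{sM}$. A probe of $\tilde\Phi$ is a probe of $\Phi$ with a rounded threshold. For all $z$ and $|S|\le s$,
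$$\|(\Phi-\tilde\Phi)z\|\le c\varepsilon\|z\|_1/\sqrt s\le c\varepsilon\big(\|z_S\|+\|z_{S^c}\|_1/\sqrt s\big).$$
For $c\le(1-\rho)/(4\tau)$, the matrix $\tilde\Phi/2$ therefore satisfies (H) with constants depending only on $\rho,\tau$.

Put $E=\|e\|+\operatorname{tail}_s(x)$. By (H), $\|x^s\|\le\tau\|\Phi x^s\|\le\tau(1+E)$, so
$$\|\tilde y-\tilde\Phi x^s\|\le E+c\varepsilon(1+\|x^s\|)=O(E+c\varepsilon).$$
Apply Theorem 3 to $(\tilde\Phi/2,\tilde y/2)$ with $T=s$ and accuracy $c\varepsilon$. For small $c$, this gives the stated error.

Doubling and bisection find the rounded value of an entry $a$ with $O(\log(2+|a|/\delta))$ probes. By concavity, a vector in $\mathbb R^M$ of norm at most one costs $O(M\log(s/\varepsilon))$ probes. We read $O(s)$ such vectors. ∎

### E. Proof of Theorem 4

Take $s$ disjoint blocks of $N_0=\lfloor N/s\rfloor\ge20$ columns. Choose an index $J_b$ uniformly and independently in each block $b$. Let $x$ equal
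$$\mu=\sigma\sqrt{M/(2000T)}$$
at these indices and zero elsewhere. Let $\hat J_b$ maximize $\hat x_j$ over block $b$.

Call block $b$ *found* if $\hat J_b=J_b$ and at most $20N_0T$ of its entries are read. Since $N\le2sN_0$, at most $s/10$ blocks exceed this number of reads. We claim that each block is found with probability at most $1/10$.

Fix $b$. The columns outside the block and the other indices are independent of the block, of $J_b$ and of $e$. Treat them as internal randomness of the algorithm. Its input is then $w=\mu\phi_{J_b}+e$. Abort the algorithm if it tries to exceed $20N_0T$ reads in the block. Let $P_j$ be the law of the run given $J_b=j$. Let $P_0$ be its law when $w$ has the same distribution but is independent of the block.

Let $\pi$ be the distribution of one matrix entry. Under $P_j$ and given $w$, the entries of the block are independent. Those outside column $j$ have law $\pi$, and $\Phi_{ij}$ has law
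$$\pi_i(da)\propto\exp(f_i(a))\,\pi(da),\qquad f_i(a)=-|w_i-\mu a|/\sigma .$$
The function $f_i$ is $(\mu/\sigma)$-Lipschitz for every value of $w_i$. Gaussian concentration, or Hoeffding's lemma in the binary case, gives
$$\mathrm{KL}(\pi\|\pi_i)=\log\mathbb E_\pi\exp(f_i-\mathbb E_\pi f_i)\le\frac{\mu^2}{2\sigma^2M}.$$

Let $T_j$ count the distinct entries read in column $j$. The chain rule gives
$$\mathrm{KL}(P_0\|P_j)\le\frac{\mu^2\,\mathbb E_0T_j}{2\sigma^2M},\qquad\sum_jT_j\le20N_0T .$$
By the inequalities of Pinsker and Jensen,
$$\mathbb P(b\text{ is found})=\frac1{N_0}\sum_jP_j(\text{no abort},\ \hat J_b=j)\le\frac1{N_0}+\sqrt{\frac{5T\mu^2}{\sigma^2M}}\le\frac1{10}.$$

By Markov's inequality, with probability at least $3/4$ fewer than $0.4s$ blocks are found. Then $\hat J_b\ne J_b$ in at least $s/2$ blocks. In each of these $\hat x_{\hat J_b}\ge\hat x_{J_b}$, so
$$(\mu-\hat x_{J_b})^2+\hat x_{\hat J_b}^2\ge\mu^2/2 .$$
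Hence $\|\hat x-x\|\ge\mu\sqrt s/2=\|x\|/2$.

Finally, $\mathbb E\|e\|^2=2\sigma^2M$, so $\|e\|\le5\sigma\sqrt M$ with probability at least $0.92$. In that case $\|x\|/2\ge\sqrt{s/T}\|e\|/450$. Both events hold with probability at least $0.67$. ∎

### F. Proof of Theorem 5

Put $\Lambda=s\log(N/s)$.

**Lower bound.** Let the first $m=\lceil C_0\Lambda\rceil$ rows of $\Phi$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let the other rows vanish. Write $\Phi=[\Phi'\ \Psi]$, where $\Phi'$ has $\lfloor N/2\rfloor$ columns. Fix a value of $\Psi$ for which $\Phi\in\mathcal R$ with conditional probability at least $0.99$. Let $V$ consist of the $L$ stored bits and the shared randomness. The columns of $\Phi'$ are independent, so their mutual informations with $V$ satisfy
$$\sum_{j\le N/2}I(\phi_j;V)\le I(\Phi';V)\le L\log2 . \tag{9}$$

For $k<N'$, there are at least $(N'/4k)^{k/2}$ subsets of size $k$ of an $N'$-set whose pairwise intersections are smaller than $k/2$ [2, Lem. 10.12]. Take $k=s-1$ and $N'=\lceil N/2\rceil$. The normalized indicator vectors form a set $\mathcal Z$ of $(s-1)$-sparse unit vectors with pairwise distances at least one. For large $C_0$, $\log|\mathcal Z|\ge\Lambda/8\ge2$.

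Choose a constant $\eta\le1/(10C)$ with $2m\eta^2\le\Lambda/32$. Let $n$ be the largest integer with $\eta^n\ge8\varepsilon$. For $\varepsilon\le\varepsilon_0(C)$ we have $n=\Omega(\log(1/\varepsilon))$. Draw $Z=(z_1,\dots,z_n)$ uniformly from $\mathcal Z^n$, independently of everything else. For a fixed $j\le N/2$, put
$$Y=\phi_j+w,\qquad w=\sum_{l=1}^n\eta^l\,\Psi z_l .$$

Given $z_1,\dots,z_{l-1}$, one can form $Y-\sum_{i<l}\eta^i\Psi z_i$. This is an observation of the $s$-sparse signal with a one in position $j$ and $\eta^lz_l$ on the columns of $\Psi$. The signal has norm at most $2$, and the noise has norm at most $2\eta^{l+1}$. With probability at least $0.89$, the decoder's error is at most
$$2C\eta^{l+1}+2\varepsilon<\eta^l/2,$$
which identifies $z_l$. Fano's inequality gives
$$I(z_l;Y,V\mid z_1,\dots,z_{l-1})\ge0.89\log|\mathcal Z|-\log2\ge\tfrac12\log|\mathcal Z| .$$
Summing over $l$, we get $I(Z;Y,V)\ge\frac n2\log|\mathcal Z|$.

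On the other hand, $(Z,Y)$ and $(Z,\phi_j)$ determine each other, and $Z$ is independent of $(\phi_j,V)$. Hence
$$I(Z;Y,V)\le I(Z;Y)+I(Z,Y;V)=I(Z;Y)+I(\phi_j;V).$$
Since $\phi_j$ is Gaussian and $\|w\|\le2\eta$,
$$I(Z;Y)\le\tfrac m2\,\mathbb E\|w\|^2\le2m\eta^2\le\tfrac14\log|\mathcal Z| .$$
Thus $I(\phi_j;V)\ge n\Lambda/32$ for every $j\le N/2$. By (9), $L=\Omega(N\Lambda\log(1/\varepsilon))$.

**Upper bound.** Let $m$ be a large constant multiple of $\Lambda$. From the shared randomness draw $\Gamma\in\mathbb R^{m\times M}$ with i.i.d. $\mathcal N(0,1/m)$ entries. Round the entries of $\Gamma\Phi$ independently and without bias to adjacent multiples of $c\varepsilon/\sqrt m$, and call the result $\hat\Phi$. The rounding errors are independent, centered, and bounded by $c\varepsilon/\sqrt m$.

Apply the standard singular value bounds for Gaussian and sub-Gaussian matrices [26], with a union bound over the $\binom N{2s}$ supports. For a small absolute $c$, with probability at least $9/10$, we have $\|\Gamma e\|\le2\|e\|$ and
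$$0.9\|z\|\le\|\Gamma\Phi z\|\le1.1\|z\|,\qquad\|(\hat\Phi-\Gamma\Phi)z\|\le\frac\varepsilon{10}\|z\|$$
for all $2s$-sparse $z$.

On this event every column of $\hat\Phi$ is a grid point of norm at most $2$. There are $(O(1)/\varepsilon)^m$ such points, so $O(Nm\log(1/\varepsilon))$ bits encode $\hat\Phi$. If some column is longer, the encoder stores an arbitrary string. The decoder returns an $s$-sparse minimizer $\hat x$ of $\|\Gamma y-\hat\Phi z\|$. On the same event,
$$0.8\|\hat x-x\|\le2\|\Gamma y-\hat\Phi x\|\le4\|e\|+\varepsilon\|x\|/5,$$
so the scheme is $(5,\varepsilon)$-accurate. ∎
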